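# On the Minimum Key Group Size for Communication-Optimal Secure Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure gradient coding with uncoded groupwise keys, a user recovers a sum of gradients from any $N_r$ of $N$ servers and learns nothing else. Each dataset is stored on $M<N$ servers, and each independent key is shared by at most $S$ servers. The known scheme handles every data assignment, but it attains the non-secure communication cost only when $S>M$. This paper asks how small $S$ can be when the assignment may be designed, subject to equal server loads and with the number of datasets a multiple of $N$. We prove that the non-secure cost is attainable if and only if $S\ge N/(N-M)$, for any number of stragglers below $M$. In particular, pairwise keys suffice when each server stores at most half of the data. Below the threshold, we find the exact cost whenever $S$ exceeds the number of stragglers. If the user may collude with any set of servers, the threshold rises by at most one. For $M\le N/2$ it is then exactly 2 if $M$ divides $N$, and exactly 3 otherwise. The converse bounds hold for all one-round schemes, linear or not, with independent uniform gradients.

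## I. Introduction

Gradient coding [2] replicates datasets across servers so that a sum of gradients can be recovered despite stragglers. It was introduced with two data assignments, cyclic and fractional repetition. The tradeoff between replication, stragglers and communication was studied in [3], and in [4] for an arbitrary given assignment.

Wan, Sun, Ji and Caire [5] required in addition that the user learn only the sum. They showed that a linear scheme can be secured without extra communication if a trusted dealer supplies the keys. They, and later Zhou et al. [6], designed assignments that reduce the amount of key. Collusion has also been studied with dealer keys, in a hierarchical network [7].

Independent keys agreed within groups of servers remove the dealer. Without data replication, this approach goes back to the pairwise masks of [8], and its limits were studied in [9], [10]. You et al. [1] brought it to gradient coding. For any given assignment and any group size $S\ge N-N_r+2$, they achieve the cost

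$$
\frac{1}{N_r-\beta(N-M)},\qquad \beta=\frac{\binom NS}{\binom NS-\binom MS}. \tag{1}
$$

This equals the non-secure cost exactly when $S>M$. The key groups of that scheme must therefore grow with both the replication and the number of stragglers.

In [2], [3], [5], [6], however, the system chooses where the data are stored. We ask whether this freedom can be used to shrink the key groups, with no increase in computation or communication.

### A. Main Contributions

We optimize over all assignments with equal server loads and obtain the following results.

- Without collusion, the least group size that attains the non-secure cost is $\lceil N/(N-M)\rceil$. It depends only on the fraction of the data stored per server.
- Without collusion, we find the exact cost for every $S>N-N_r$. This includes all group sizes considered in [1].
- One more member per group protects against any number of colluding servers. For $M\le N/2$, this member is needed exactly when $M\nmid N$. Pairwise keys nevertheless withstand up to $N-2\sqrt{NM}$ colluders at the non-secure cost.

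Two assignment reductions are borrowed from [5]: splitting off a block of $M$ servers, and passing between $(N,M)$ and $(M,2M-N)$. We show how to carry keys with small groups through them. The case $M\mid N$ is a direct adaptation of fractional repetition.

*Paper Organization.* Section II gives the model and Section III the results. Section IV constructs the schemes, and Section V lists the remaining cases. The converse proofs are in the appendices.

*Notation.* We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$ and $X_{\mathcal A}=(X_n:n\in\mathcal A)$. A bar denotes the complement in $[N]$, and $e_i$ is the $i$-th unit vector. Entropies are in base $q$.

## II. System Model

There are $N$ servers and $K$ datasets, where $N\mid K$ as in [5]. The gradients $G=(g_1,\dots,g_K)$ are independent and uniform on $\mathbb F_q^L$, and the user wants $\Sigma=\sum_k g_k$. Put

$$
s=N-N_r,\qquad t=N-M,\qquad m=M-s.
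$$

We assume throughout that $s\ge0$, $t\ge1$, $m\ge1$ and $2\le S\le N$.

*Data Assignment:* The designer places dataset $k$ on a set $\mathcal D_k$ of servers. As in [1], $|\mathcal D_k|\ge M$. Each server may store at most $KM/N$ datasets, which is the least load compatible with this replication. Hence the assignment is *balanced*: every dataset is on exactly $M$ servers, and every server stores exactly $KM/N$ datasets.

*Encoding:* Each nonempty group $\mathcal V\subseteq[N]$ with $|\mathcal V|\le S$ shares a finite-valued key $Q_{\mathcal V}$. The keys and gradients are mutually independent. Let $O_{\mathcal A}$ denote all gradients and keys stored by the servers in $\mathcal A$. Server $n$ sends one message $X_n$, an arbitrary function of $O_{\{n\}}$. Remark 1 treats groups of exactly $S$ servers, which is the convention of [1].

*Decoding:* We require

$$
H(\Sigma\mid X_{\mathcal U})=0\qquad\text{whenever }|\mathcal U|=N_r. \tag{2}
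$$

The user may see all messages and may collude with up to $T$ servers, which follow the protocol. Security means

$$
I(X_{[N]};G\mid \Sigma,O_{\mathcal T})=0\qquad\text{whenever }|\mathcal T|\le T. \tag{3}
$$

The case $T=0$ is the constraint of [1], and $T=N$ is unrestricted collusion.

The communication cost is $R=\max_n|X_n|/L$, where $|X_n|$ is the length of $X_n$ in $q$-ary symbols. Let $R^*(S,T)$ be its infimum over balanced assignments, lengths $L$, keys and encoders. The benchmark is the following.

**Lemma 1** ([4])**.** Without the security constraint, the optimal cost of linear schemes with minimum replication $M$ is $1/m$.

The bound $R\ge1/m$ also holds for nonlinear schemes, by (8) in Appendix A.

## III. Main Results

**Theorem 1 (Threshold and Optimal Cost).**

1. If $S\ge N/(N-M)$, then $R^*(S,0)=1/m$.
2. If $S<N/(N-M)$, then for every $T$,
$$
R^*(S,T)\ \ge\ \frac{M/N}{1-1/S}\cdot\frac1m\ >\ \frac1m .
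$$
3. If $N-N_r<S<N/(N-M)$, then for every $T$,
$$
R^*(S,T)=\frac1{N_r-N/S}.
$$

For $S>N-N_r$, parts 1 and 3 combine into

$$
R^*(S,0)=\frac{1}{N_r-\max\{N-M,\ N/S\}} .
$$

In this range, replication reduces communication exactly as in the non-secure problem until each server stores a fraction $1-1/S$ of the data. Further replication, short of storing everything, brings no gain.

Part 1 also holds for $S\le N-N_r$. Thus the feasibility condition $S\ge N-N_r+2$ of [1] is not necessary for designed assignments.

**Theorem 2 (Unrestricted Collusion).** Let $S_0=\lceil N/t\rceil$, and let $\rho\in[t]$ satisfy $\rho\equiv M\pmod t$. Then $R^*(S,N)=1/m$ for every $S\ge S_0+1$. If $\rho\mid t$, this also holds for $S=S_0$.

**Theorem 3 (Pairwise Keys under Collusion).**

1. If $0\le T\le N-2\sqrt{NM}$, then $R^*(2,T)=1/m$.
2. If $T\ge N-M-1$ and $M\nmid N$, then $R^*(2,T)\ge(1+2^{-N}N^{-2})/m$.

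The gap in part 2 is small, but it does not depend on $K$, $L$ or $q$. So the cost $1/m$ cannot even be approached.

When $M\le N/2$ we have $S_0=2$ and $\rho=M$, and Theorems 2 and 3 give an exact threshold.

**Corollary 1.** Let $M\le N/2$. Under unrestricted collusion, the least group size that attains the cost $1/m$ is 2 if $M\mid N$, and 3 otherwise.

*Numerical evaluation.* The table gives the least $S$ that attains the non-secure cost for $N=14$ and $N_r=12$, the values used in the figures of [1].

| $M$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Scheme of [1], any assignment, $T=0$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
| Designed assignment, $T=0$ | 2 | 2 | 2 | 2 | 2 | 3 | 3 | 4 | 5 | 7 | 14 |
| Designed assignment, $T=N$ | 3 | 3 | 3 | 3 | 2 | 3 | 3 or 4 | 4 | 5 or 6 | 7 | 14 |

## IV. Proofs of Theorems 1–3: Achievable Schemes

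### A. Example: $(K,N,N_r,M,S)=(5,5,4,2,2)$ and $T=0$

*Data assignment.* Let $\mathcal D_1=\mathcal D_2=\{1,2\}$, $\mathcal D_3=\{3,4\}$, $\mathcal D_4=\{4,5\}$ and $\mathcal D_5=\{3,5\}$. Each server $i\in\{1,2\}$ shares a uniform bit $Q_{in}$ with each server $n\in\{3,4,5\}$.

*Encoding.* Take $q=2$ and $L=2$, and write $(u,v)'=(v,u+v)$. The messages are

$$
\begin{aligned}
X_1&=g_1+g_2+(Q_{13}+Q_{15},\ Q_{14}+Q_{15}),\\
X_2&=g_1'+g_2'+(Q_{23}+Q_{25},\ Q_{24}+Q_{25}),\\
X_3&=g_3+g_5+g_5'+(Q_{13},Q_{23}),\\
X_4&=g_3'+g_4+g_4'+(Q_{14},Q_{24}),\\
X_5&=g_4+g_5'+(Q_{15},Q_{25}).
\end{aligned}
$$

The cost is $1=1/m$, and

$$
\begin{bmatrix}X_1^{\mathsf T}&X_2^{\mathsf T}\end{bmatrix}+\begin{bmatrix}X_3+X_5\\X_4+X_5\end{bmatrix}=\begin{bmatrix}\Sigma\\ \Sigma'\end{bmatrix}. \tag{4}
$$

*Decoding.* Changing one message changes the left side of (4) by a matrix of rank at most one. Changing $\Sigma$ by $(u,v)\ne0$ changes the right side by a matrix of determinant $u^2+uv+v^2=1$. Hence any four messages determine $\Sigma$.

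*Security.* Given $\Sigma$, equation (4) has $2^6$ solutions. Given $G$, the $2^6$ key values produce distinct solutions. The messages are therefore uniform on a set that depends only on $\Sigma$.

This scheme does not withstand collusion, since server 1 can unmask the first bit of $X_5$.

### B. General Scheme

By grouping symbols, we may work over an extension $\mathbb F$ of $\mathbb F_q$ with more than $2^N$ elements.

Given a family of subspaces $W_n$ of a vector space, a *relation* is a tuple $(w_n)$ with $w_n\in W_n$ and $\sum_n w_n=0$. Its *support* is $\{n:w_n\neq0\}$, and its *weight* is the size of its support.

**Lemma 2.** Fix a balanced assignment. Let $W_1,\dots,W_N$ be $r$-dimensional subspaces of a space $V$ of dimension $v>sr$, and suppose the following.

- (a) $\sum_{n\in\mathcal D_k}W_n=V$ for every $k$.
- (b) Whenever $|\mathcal T|\le T$, every relation supported in $\bigcup\{\mathcal D_k:\mathcal D_k\cap\mathcal T=\emptyset\}$ is a sum of relations of weight at most $S$ supported in $\overline{\mathcal T}$.

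Then $R^*(S,T)\le r/(v-sr)$.

*Proof.* Choose a subspace $E\subseteq V$ of dimension $v-sr$ that meets $\sum_{n\in\mathcal J}W_n$ only in $0$ for every $s$-set $\mathcal J$. Its basis can be chosen greedily, because $V$ is not a union of $\binom Ns$ proper subspaces. Regard the gradients as elements of $E$.

*Encoding.* By (a), there is a linear map $\theta_k$ that sends each $x\in E$ to a tuple in $\prod_nW_n$ with sum $x$ and support in $\mathcal D_k$. Choose it to depend only on the set $\mathcal D_k$. Let $Q_{\mathcal V}$ be a uniformly random relation supported in $\mathcal V$, and put

$$
(X_1,\dots,X_N)=\sum_k\theta_k(g_k)+\sum_{\mathcal V}Q_{\mathcal V}.
$$

Server $n$ can compute $X_n\in W_n$ and send it with $r$ symbols of $\mathbb F$.

*Decoding.* We have $\sum_nX_n=\Sigma\in E$. If the servers in $\mathcal J$ straggle, the user knows $\Sigma$ modulo $\sum_{n\in\mathcal J}W_n$. This determines $\Sigma$, by the choice of $E$.

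*Security.* Fix $\mathcal T$, and let $\Lambda$ be the span of the relations of weight at most $S$ supported in $\overline{\mathcal T}$. Given $(G,O_{\mathcal T})$, the message tuple is uniform on the coset

$$
\sum_k\theta_k(g_k)+\sum_{\mathcal V\cap\mathcal T\ne\emptyset}Q_{\mathcal V}+\Lambda .
$$

Suppose that $G$ and $\tilde G$ have the same sum and agree on the datasets stored in $\mathcal T$. Then $\sum_k\theta_k(g_k-\tilde g_k)$ is a relation of the kind described in (b), so it lies in $\Lambda$. Thus the coset depends only on $(\Sigma,O_{\mathcal T})$, which proves (3). $\square$

**Remark 1.** If $S\le\max\{N-T,M+1\}$, the keys of groups smaller than $S$ can be dropped. When $|\overline{\mathcal T}|\ge S$, this leaves $\Lambda$ unchanged. Otherwise $|\overline{\mathcal T}|\le M$, so all datasets hidden from $\mathcal T$ have the same $\mathcal D_k$, and $\sum_k\theta_k(g_k-\tilde g_k)=0$.

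Moreover, $S_0=1+\lceil M/t\rceil\le M+1$. If $\rho\nmid t$, then $M,t\ge2$ and $S_0+1\le M+1$. Hence our threshold results also hold for groups of exactly $S$ servers.

To construct the subspaces, we let servers with the same data act as one class.

**Definition.** An *$(N,M)$ layout* consists of:

- nonzero subspaces $U_c$ of an $M$-dimensional space $U$, indexed by *classes* $c$, with $\sum_c\dim U_c=N$;
- a list of $N$ sets of classes, called *bases*, such that $U$ is the direct sum of the subspaces in each basis and each class lies in exactly $M$ bases.

The layout is *$S$-local* if every relation among the $U_c$ is a sum of relations of weight at most $S$. It is *strongly $S$-local* if these summands can be chosen inside the support of the given relation.

**Lemma 3.** An $S$-local $(N,M)$ layout gives $R^*(S,0)=1/m$. A strongly $S$-local one gives $R^*(S,N)=1/m$.

*Proof.* Give class $c$ exactly $d_c=\dim U_c$ servers. For each basis, place $K/N$ datasets on all servers of its classes. This assignment is balanced.

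Let $r$ be a common multiple of the $d_c$. Put $V=U^r$, and call the $r$ summands *layers*. For each class $c$, divide the layers equally among its $d_c$ servers. For a server $n$ in class $c$, let $W_n$ be the sum of the copies of $U_c$ in its layers. Then $\dim W_n=r$ and $v=Mr$, and (a) holds.

A relation among the $W_n$ consists of one relation among the $U_c$ in each layer. Within a layer, each class is represented by a single server, so weights are preserved. This gives (b) for $T=0$.

For general $\mathcal T$, the union in (b) is a union of whole classes that avoid $\mathcal T$. Strong locality therefore gives (b). In both cases the cost is $r/(Mr-sr)=1/m$. $\square$

**Lemma 4.** Let $N\ge2M$. Then there exist:

1. a 2-local $(N,M)$ layout;
2. a strongly 2-local $(N,M)$ layout, if $M\mid N$;
3. a strongly 3-local $(N,M)$ layout.

*Proof.* Let $U=\mathbb F^M$, and call a class *full* if its subspace is $U$. If there is a full class, every relation is a sum of weight-two relations, each joining that class to a class in the support. Indeed, each component can be moved to the full class by subtracting such a relation, and a relation on one class is zero.

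*Part 1.* Take one full class and $N-M$ Vandermonde lines, any $M$ of which are independent. The bases are $M$ copies of the full class and the $N-M$ cyclic windows of $M$ consecutive lines. The observation above gives 2-locality.

*Part 2.* Adjoining a full class, together with $M$ bases consisting of that class alone, increases $N$ by $M$. By the observation, it preserves strong $S$-locality for every $S\ge2$. Starting from a single full class proves part 2.

*Part 3.* By part 2 and the same operation, it suffices to treat $N=2M+\lambda$ with $0<\lambda<M$. Put $b=M-\lambda$ and $\varphi(x)=\lfloor x/b\rfloor+1$. Define blocks

$$
\mathcal B_j=\{\varphi((j-1)M+x):x\in[0:M-1]\}\subseteq[M],\qquad j\in[b].
$$

Since $b<M$, distinct blocks whose indices have equal parity are disjoint. Also, $\min\mathcal B_j$ is strictly increasing in $j$, so the indicator vectors of the blocks are linearly independent. For $p\in\{0,1\}$, let

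$$
Z_p=\Big\{z\in\mathbb F^M:\ \sum_{i\in\mathcal B_j}z_i=0\ \text{ for all } j\equiv p \pmod 2\Big\}.
$$

By that independence, $\dim Z_0+\dim Z_1=2M-b$ and $\dim(Z_0\cap Z_1)=M-b$. Hence

$$
Z_0+Z_1=\mathbb F^M. \tag{5}
$$

The classes are $Z_0$, $Z_1$ and the lines $\langle e_1\rangle,\dots,\langle e_M\rangle$. Their dimensions are positive and sum to $3M-b=N$. The $N$ bases are:

- $\lambda$ copies of the set of all lines;
- for each $p\in\{0,1\}$ and $x\in[0:M-1]$, the class $Z_p$ together with the lines of index $\varphi((j-1)M+x)$, for $j\in[b]$ with $j\equiv p\pmod 2$.

A set of the second kind takes exactly one line from each of the disjoint blocks defining $Z_p$. It therefore decomposes $\mathbb F^M$ as a direct sum.

Each $Z_p$ lies in $M$ bases. Each $i\in[M]$ has $b$ consecutive preimages under $\varphi$, and these are distinct modulo $M$. So the line $\langle e_i\rangle$ lies in $b+\lambda=M$ bases.

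It remains to check strong 3-locality. The lines are independent, so the support of a nonzero relation contains $Z_0$ or $Z_1$.

- Suppose it contains both. By (5), each line component can be removed by a relation on that line, $Z_0$ and $Z_1$. What remains has weight at most two.
- Suppose it contains only $Z_p$ and the lines indexed by $\mathcal I$. The relation then corresponds to a vector of $Z_p$ supported in $\mathcal I$. Such vectors are spanned by the $e_i$ with $i\in\mathcal I$ in no block of parity $p$, and the $e_i-e_{i'}$ with $i,i'\in\mathcal I$ in a common block of parity $p$. These give relations of weight two and three inside the support. $\square$

The next step uses the assignment recursion of [5, Scheme 5].

**Lemma 5.** Suppose there is a (strongly) $S$-local $(N,M)$ layout, and let $t=N-M\ge1$. Then there is a (strongly) $(S+1)$-local $(N+t,M+t)$ layout.

*Proof.* Let $U'=\bigoplus_cU_c$ be the external direct sum, of dimension $N=M+t$. Give each old class its own summand. Add a class $*$ whose subspace is the kernel of the summation map $U'\to U$. This kernel is the space of old relations, and it has dimension $t$.

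Adjoin $*$ to every old basis. The result decomposes $U'$, because the summands of an old basis map isomorphically onto $U$. Add also $t$ bases consisting of all old classes. Every class now lies in $M+t$ bases.

The new relations are exactly those obtained from an old relation $w$ by placing $-w$ in class $*$. This is a linear bijection that adds only $*$ to the support. $\square$

*Proof of Theorem 1, part 1, and Theorem 2.* Write $M=at+\rho$ with $a\ge0$, so that $S_0=a+2$. Since $t+\rho\ge2\rho$, Lemma 4 applies to $(t+\rho,\rho)$. Now apply Lemma 5 $a$ times.

This gives an $S_0$-local $(N,M)$ layout and a strongly $(S_0+1)$-local one. If $\rho\mid t$, it also gives a strongly $S_0$-local one. Lemma 3 completes the proof. $\square$

### C. Scheme for Theorem 1, Part 3

Index the servers modulo $N$. For each window of $S$ consecutive servers, take a separate copy of $\mathbb F^{S-1}$. Give the members of the window the vectors

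$$
e_1,\ \dots,\ e_{S-1},\ -(e_1+\dots+e_{S-1})
$$

in that copy, one each. Let $V$ be the direct sum of the $N$ copies, and let $W_n$ be spanned by the $S$ vectors given to server $n$. Thus $r=S$ and $v=N(S-1)$. Since $s<S<N$, we have $v>sr$.

Place dataset $k$ on all servers except $k,k+S,\dots,k+(t-1)S$. Because $St<N$, these servers are distinct and each window contains at most one of them. The assignment is balanced by cyclic symmetry. Any $S-1$ vectors of a window span its copy, so (a) holds.

Each window has one relation up to scaling, and it involves all $S$ members. Every relation is a combination of these, and its support is the union of the windows used. Hence (b) holds for every $T$. Lemma 2 gives the cost

$$
\frac{S}{N(S-1)-sS}=\frac1{N_r-N/S}.\qquad\square
$$

### D. Scheme for Theorem 3, Part 1

The hypothesis implies $N\ge4M$. Put $\gamma=\lceil\sqrt{N/M}\rceil\ge2$, and divide the servers into $\gamma$ teams, each of size at least $\lfloor N/\gamma\rfloor\ge M$. Within each team, place $K/N$ datasets on each cyclic window of $M$ servers. This assignment is balanced.

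We use the tensor structure of product codes. Let $V=(\mathbb F^M)^{\otimes\gamma}$, and choose $a_1,\dots,a_N\in\mathbb F^M$ such that any $M$ of them are independent. For $n$ in team $i$, obtain $W_n$ from $V$ by replacing the $i$-th factor with $\langle a_n\rangle$. Any $M$ servers of one team decompose $V$ as a direct sum. So (a) holds, with $v=Mr$.

Leaving fewer than $M$ non-colluding servers in each of $\gamma-1$ teams takes more than

$$
(\gamma-1)\Big(\frac N\gamma-M\Big)=N-\frac N\gamma-(\gamma-1)M\ \ge\ N-2\sqrt{NM}
$$

colluders. Hence $\overline{\mathcal T}$ contains $M$-sets $\mathcal A$ and $\mathcal A'$ lying in two different teams.

If $n$ is outside the team of $\mathcal A$, expanding that team's tensor factor gives $W_n=\bigoplus_{d\in\mathcal A}(W_n\cap W_d)$. The same holds for $\mathcal A'$.

Take any relation supported in $\overline{\mathcal T}$. By subtracting weight-two relations, first move the components in the team of $\mathcal A$ onto $\mathcal A'$. Then move all components onto $\mathcal A$. The remainder is a relation on $\mathcal A$, hence zero. Thus (b) holds with $S=2$, and the cost is $1/m$. $\square$

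## V. Conclusion

With a designed balanced assignment and no collusion, security needs no extra communication exactly when each server stores at most a fraction $1-1/S$ of the data. Unrestricted collusion requires at most one more member per key group.

The following cases remain open:

- whether that extra member is needed when $M>N/2$ and $\rho\nmid t$;
- the exact cost below the threshold when $S\le N-N_r$;
- the exact number of colluders that pairwise keys withstand at cost $1/m$ when $M<N/2$ and $M\nmid N$.

## References

[1] X. You, K. Wan, X. Zhang, W. Huang, R. C. Qiu, and G. Caire, "On secure gradient coding with uncoded groupwise keys," arXiv:2604.12578, 2026.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017, pp. 3368–3376.

[3] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018, pp. 5610–5619.

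[4] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, pp. 1002–1011, 2021.

[5] K. Wan, H. Sun, M. Ji, and G. Caire, "On secure distributed linearly separable computation," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 3, pp. 912–926, 2022. Scheme numbers refer to arXiv:2102.00926.

[6] Y. Zhou, W. Huang, K. Wan, and R. C. Qiu, "On the optimal source key size of secure gradient coding," arXiv:2504.20662, 2025.

[7] Z. Zhang, C. Sun, K. Wan, and X. Zhang, "Hierarchical secure distributed linearly separable computation with arbitrary heterogeneous data assignment," arXiv:2609.33092, 2026.

[8] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017, pp. 1175–1191.

[9] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

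[10] K. Wan, X. Yao, H. Sun, M. Ji, and G. Caire, "On the information theoretic secure aggregation with uncoded groupwise keys," *IEEE Trans. Inf. Theory*, vol. 70, no. 9, pp. 6596–6619, 2024.

## Appendix A: Converse Proof of Theorem 1

### A. Preliminaries

Fix any scheme, and list its keys as $Q_1,Q_2,\dots$, with groups $\mathcal V_1,\mathcal V_2,\dots$. We use the following notation.

- For a set $\mathcal P$ of keys, $Y(\mathcal P)$ consists of $G$ and all keys *outside* $\mathcal P$.
- $\mathcal P_k$ is the set of keys whose groups lie inside $\mathcal D_k$.
- $Y_k'$ is $Y(\mathcal P_k)$ with $g_k$ removed. It contains everything stored outside $\mathcal D_k$.

Since $g_k$ is uniform and independent of the other gradients and the keys,

$$
\Sigma\text{ is independent of }O_{\mathcal A}\quad\text{if }\mathcal A\cap\mathcal D_k=\emptyset\text{ for some }k. \tag{6}
$$

Every server lacks some dataset. So (3) with $\mathcal T=\emptyset$, together with (6), gives

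$$
H(X_n\mid G)=H(X_n\mid\Sigma)=H(X_n). \tag{7}
$$

Let $\mathcal A\subseteq\mathcal D_k$ have size $m$. Then $|\mathcal A\cup\overline{\mathcal D_k}|=N_r$, so $(X_{\mathcal A},Y_k')$ determines $\Sigma$ and hence $g_k$. Therefore $I(X_{\mathcal A};g_k\mid Y_k')=L$, and

$$
\sum_{n\in\mathcal A}H(X_n)\ \ge\ H(X_{\mathcal A}\mid Y_k')=L+H(X_{\mathcal A}\mid Y(\mathcal P_k)). \tag{8}
$$

In particular, $R\ge1/m$.

We now use a chain-rule decomposition, as in the usual proof of Shearer's inequality. Put

$$
f_i(\mathcal A)=I(X_{\mathcal A};Q_i\mid G,Q_1,\dots,Q_{i-1}),\qquad f_i(n)=f_i(\{n\}).
$$

Each $f_i$ is monotone, and $f_i(n)=0$ for $n\notin\mathcal V_i$. Also, $\sum_if_i(\mathcal A)=H(X_{\mathcal A}\mid G)$. By (7),

$$
h:=\sum_nH(X_n)=\sum_i\sum_{n\in\mathcal V_i}f_i(n),\qquad h\le NRL. \tag{9}
$$

The keys are independent, so conditioning on further keys other than $Q_i$ cannot decrease the mutual information defining $f_i(\mathcal A)$. Conditioning on all keys outside $\mathcal P$ and using the chain rule gives

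$$
\sum_{i\in\mathcal P}f_i(\mathcal A)\le H(X_{\mathcal A}\mid Y(\mathcal P)). \tag{10}
$$

### B. Proof of Part 2

For each $i$, at most $S$ of the values $f_i(n)$ are nonzero. Hence $f_i(\mathcal A)\ge\frac1S\sum_{n\in\mathcal A}f_i(n)$. By (8) and (10), every $m$-set $\mathcal A\subseteq\mathcal D_k$ satisfies

$$
\sum_{n\in\mathcal A}H(X_n)\ \ge\ L+\frac1S\sum_{i\in\mathcal P_k}\sum_{n\in\mathcal A}f_i(n).
$$

Choose $k$ uniformly, and then choose $\mathcal A$ uniformly among the $m$-subsets of $\mathcal D_k$. By balance, each server lies in $\mathcal A$ with probability $m/N$.

Each server lacks a fraction $t/N$ of the datasets, so $\Pr(i\in\mathcal P_k)\ge1-St/N$. Given this event, each $n\in\mathcal V_i$ lies in $\mathcal A$ with probability $m/M$. Taking expectations and using (9),

$$
L\le\frac{mh}N-\frac{m(N-St)h}{SMN}=\frac{m(S-1)h}{SM}\le\frac{mN(S-1)}{SM}\,RL .
$$

This is the claimed bound. It exceeds $1/m$ because $St<N$ is equivalent to $SM>N(S-1)$. $\square$

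### C. Proof of the Lower Bound in Part 3

Enlarge each $\mathcal V_i$ to an $S$-set $\hat{\mathcal V}_i$, and let $\mathcal U$ be a uniformly random $N_r$-set. Since $S>s$, the set $\mathcal U\cap\hat{\mathcal V}_i$ is never empty. By symmetry, a uniformly chosen member of it is uniform on $\hat{\mathcal V}_i$. Monotonicity gives $\mathbb E f_i(\mathcal U)\ge\frac1S\sum_nf_i(n)$. Summing over $i$ gives $\mathbb E\,H(X_{\mathcal U}\mid G)\ge h/S$.

By (2), every $N_r$-set $\mathcal U$ satisfies

$$
L\le I(X_{\mathcal U};G)\le\sum_{n\in\mathcal U}H(X_n)-H(X_{\mathcal U}\mid G).
$$

Averaging gives $L\le(N_r/N-1/S)\,h$. The coefficient must therefore be positive, and (9) yields $1\le(N_r-N/S)R$. $\square$

## Appendix B: Converse Proof of Theorem 3

Let $S=2$ and $T\ge N-M-1$. Keep the notation of Appendix A, and put

$$
\ell=RL,\qquad \Delta=m\ell-L\ge0,\qquad J(\mathcal B)=I(\Sigma;X_{\mathcal B}).
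$$

We will show that a small $\Delta$ forces some set of servers to meet every $\mathcal D_k$ exactly once.

For $n\in\mathcal D_j$, apply (8) to an $m$-subset of $\mathcal D_j$ that contains $n$. Every message has entropy at most $\ell$, so

$$
H(X_n\mid Y(\mathcal P_j))\le\Delta,\qquad H(X_n\mid Y_j')\ge\ell-\Delta. \tag{11}
$$

Fix a dataset $k$. For $\mathcal A\subseteq\overline{\mathcal D_k}$, let $\mathcal E(\mathcal A)$ be the set of pairwise keys with one holder in $\mathcal A$ and the other in $\mathcal D_k$. The first lemma shows that these keys supply almost all the entropy of $X_{\mathcal A}$. It is the only step that uses collusion.

**Lemma 6.** For every $\mathcal A\subseteq\overline{\mathcal D_k}$,

$$
H(X_{\mathcal A}\mid Y(\mathcal E(\mathcal A)))\ge|\mathcal A|(\ell-2\Delta).
$$

*Proof.* Fix $n\notin\mathcal D_k$, and let $\psi(\mathcal P)=H(X_n\mid Y(\mathcal P))$. This function is monotone. It is also subadditive. Indeed, for disjoint $\mathcal P$ and $\mathcal P'$, independence of the keys gives

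$$
\psi(\mathcal P\cup\mathcal P')-\psi(\mathcal P')=I(X_n;Q_{\mathcal P}\mid Y(\mathcal P\cup\mathcal P'))\le I(X_n;Q_{\mathcal P}\mid Y(\mathcal P))=\psi(\mathcal P).
$$

Choose $j$ with $n\in\mathcal D_j$, and let $\mathcal T=\overline{\mathcal D_j\cup\mathcal D_k}$. Then $|\mathcal T|\le N-M-1\le T$. Let $\mathcal P$ be the set of keys unknown to $\mathcal T$. Using (3), (6) and (11) in turn,

$$
\psi(\mathcal P)=H(X_n\mid G,O_{\mathcal T})=H(X_n\mid\Sigma,O_{\mathcal T})=H(X_n\mid O_{\mathcal T})\ge H(X_n\mid Y_j')\ge\ell-\Delta .
$$

Every key of $\mathcal P$ that $n$ holds lies in $\mathcal P_j\cup\mathcal E(\{n\})$. On the set of keys that $n$ does not hold, $\psi$ vanishes. Subadditivity and (11) therefore give $\psi(\mathcal E(\{n\}))\ge\ell-2\Delta$.

Given $Y(\mathcal E(\mathcal A))$, the messages $X_n$ with $n\in\mathcal A$ depend on disjoint sets of independent keys. Their conditional entropies add, and each is at least $\ell-2\Delta$ by monotonicity. $\square$

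**Lemma 7.** Let $\eta=M(2t+1)\Delta$. For every $k$ and every $\mathcal B\subseteq[N]$,

$$
J(\mathcal B)\le\sum_{d\in\mathcal B\cap\mathcal D_k}J\big((\mathcal B\setminus\mathcal D_k)\cup\{d\}\big)+\eta .
$$

*Proof.* Put $\mathcal B_0=\mathcal B\setminus\mathcal D_k$, $\mathcal B_1=\mathcal B\cap\mathcal D_k$ and $\mathcal A=\overline{\mathcal D_k}\setminus\mathcal B$. Then $|\mathcal A|+|\mathcal B_0|=t$. Let

$$
Y=Y(\mathcal E(\mathcal A)),\qquad Z=(\Sigma,X_{\mathcal B_0}).
$$

No server of $\mathcal B_0$ holds a key of $\mathcal E(\mathcal A)$, so $Z$ is a function of $Y$. Each key of $\mathcal E(\mathcal A)$ has only one holder in $\mathcal D_k$, so the messages $X_d$ with $d\in\mathcal D_k$ are independent given $Y$.

Fix $d\in\mathcal D_k$, and choose an $N_r$-set $\mathcal U\supseteq\overline{\mathcal D_k}\cup\{d\}$. By (2), $Z$ is also a function of $X_{\mathcal U}$. Lemma 6, applied to $\mathcal B_0$ and to $\mathcal A$, gives

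$$
H(Z)\ge L+|\mathcal B_0|(\ell-2\Delta),\qquad H(X_{\mathcal U}\mid Y)\ge|\mathcal A|(\ell-2\Delta).
$$

Consequently,

$$
\begin{aligned}
H(X_d\mid Z)-H(X_d\mid Y)&\le I(X_{\mathcal U};Y\mid Z)\\
&=H(X_{\mathcal U})-H(Z)-H(X_{\mathcal U}\mid Y)\\
&\le(t+m)\ell-L-t(\ell-2\Delta)=(2t+1)\Delta .
\end{aligned}
$$

Since $|\mathcal B_1|\le M$, it follows that

$$
H(X_{\mathcal B_1}\mid Z)\ge H(X_{\mathcal B_1}\mid Y)=\sum_{d\in\mathcal B_1}H(X_d\mid Y)\ge\sum_{d\in\mathcal B_1}H(X_d\mid Z)-\eta .
$$

By (6), $J(\mathcal B_0)=0$. Hence

$$
\begin{aligned}
J(\mathcal B)&=H(X_{\mathcal B_1}\mid X_{\mathcal B_0})-H(X_{\mathcal B_1}\mid Z)\\
&\le\sum_{d\in\mathcal B_1}\big[H(X_d\mid X_{\mathcal B_0})-H(X_d\mid Z)\big]+\eta
=\sum_{d\in\mathcal B_1}J(\mathcal B_0\cup\{d\})+\eta .\qquad\square
\end{aligned}
$$

*Proof of Theorem 3, part 2.* If a set $\mathcal B$ met every $\mathcal D_k$ exactly once, double counting would give $|\mathcal B|\cdot KM/N=K$. This is impossible when $M\nmid N$.

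We prove $J(\mathcal B)\le(2^{|\mathcal B|}-1)\eta$ by induction on $|\mathcal B|$. If $\mathcal B$ misses some $\mathcal D_k$, then $J(\mathcal B)=0$ by (6). Otherwise, $x=|\mathcal B\cap\mathcal D_k|\ge2$ for some $k$. Lemma 7 and the induction hypothesis give

$$
J(\mathcal B)\le x\big(2^{|\mathcal B|-x+1}-1\big)\eta+\eta\le\big(2^{|\mathcal B|}-1\big)\eta,
$$

where the last step uses $2\le x\le2^{x-1}$.

Finally, take $\mathcal B=[N]$. Since $M(2t+1)\le3Mt\le N^2$,

$$
L=J([N])\le2^NN^2\Delta=2^NN^2(mR-1)L .
$$

Thus $R\ge(1+2^{-N}N^{-2})/m$. $\square$
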